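# Rotation numbers and rational solutions in $l_1$-norm minimisation for totally positive plants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the discrete-time $l_1$-norm minimisation problem with a scalar convolution constraint when the plant is totally positive: apart from delays, its poles are positive and its zeros negative, with none on the unit circle. The order and the initial state are arbitrary. All optimal solutions of infinite length oscillate at one frequency $\rho$, which depends only on the plant. If $\rho$ is rational, every initial state has an optimal solution with rational $Z$-transform, and $\rho$ is rational on an open dense set of totally positive plants. Outside a meagre null set of such plants, rationality of $\rho$ is also necessary, provided at least six poles lie in $(0,1)$ and at least six zeros in $(-1,0)$.

*Keywords:* $l_1$-norm minimisation; Convolution constraints; Duality; Total positivity; Rotation number

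## 1. Introduction

Take a linear time-invariant plant with one input $x$ and one output $y$, start it from a non-zero state, and choose the input so that $\|y\|_1+\|x\|_1$ is least. This is the simplest two-block problem of $l_1$ control. Its optimal signals may continue for ever, and they are usually approximated by linear programs of increasing size [4,5]. Exact rational solutions are known for particular problems [13].

Hill [9] used periodic dual solutions to find special initial states, and cones around some of them, from which the optimal signals obey a linear recurrence. He left open the long-term behaviour from a general state, and recorded the conjecture that optimal solutions always have rational $Z$-transforms. In [8] he suggested that the optimal dynamics might also be chaotic.

We treat every initial state for the totally positive plants, which are series connections of first-order sections with positive poles and negative zeros. In each order this class contains an open set of plants, stable and unstable. Some statements require the plant to be *regular*, which excludes a meagre set of measure zero. For totally positive plants we prove the following.

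- All optimal solutions of infinite length change sign at the same rate $\rho\in[0,1]$, with bounded error. For a regular plant, $\rho$ is also the fraction of time for which the input is non-zero, and for which the output is zero (Proposition 5 and Theorem 8).
- If $\rho$ is rational, every initial state has a rational optimal solution. If the plant is also regular, all optimal solutions are rational (Theorem 8).
- The number $\rho$ is rational and locally constant on an open dense set. Thus the conjecture holds for generic totally positive plants of every order (Theorem 13 and Corollary 14).
- For regular plants with at least six poles in $(0,1)$ and six zeros in $(-1,0)$, the conjecture holds if and only if $\rho$ is rational. Both cases occur (Theorem 15).

The tools have classical sources. The variation diminishing property of these plants is reviewed in [7]. Our counting of zeros is a discrete form of the Budan–Fourier method for splines [6]. Equioscillating vectors for totally positive matrices, and the use of Borsuk's theorem to find extremal elements, come from the theory of $n$-widths [11,12]. Comparing a solution with its own translates is the basic device of Aubry–Mather theory [1,2]. Here that comparison is made for the dual optimal solution, and the primal solution controls the case in which two translates merge.

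## 2. Formulation

### 2.1. Terminology

Signals are indexed by $\mathbb N=\{0,1,\dots\}$, and $\hat y(z)=\sum_k y_kz^k$. A solution has *finite length* if it has finitely many non-zero terms, and is *rational* if its $Z$-transforms are. An interval $I$ is a finite set of consecutive integers. For a set $t$ of integers put $t(I)=|t\cap I|$ and
$$t_{p,q}(k)=t([k+1,k+p])-q .$$
The letter $C$ denotes constants depending only on the order $l$ of the plant, and $C_p$ constants depending only on $l$ and $p$.

Let $S^-(f;I)$ be the number of sign changes of $f$ on $I$ after zeros are deleted. Let $S^+(f;I)$ be the largest number obtainable by giving signs to the zeros. With $f^a_k=(-1)^kf_k$,
$$S^+(f;I)+S^-(f^a;I)=|I|-1, \tag{1}$$
$$f_kg_k\ge0\text{ on }I\ \Longrightarrow\ S^-(f;I)\le S^+(g;I). \tag{2}$$

A *counting function* of a set $t$ is an integer-valued function $\tau$ such that $\tau(k)-\tau(k-1)$ is $1$ on $t$ and $0$ elsewhere. Then
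$$\begin{aligned}(-1)^{\tau(k)}f_k\ge0\text{ on }I\cap t&\ \Longrightarrow\ S^+(f;I)\ge t(I)-1,\\ (-1)^{\tau(k)}f_k\ge0\text{ on }I\setminus t&\ \Longrightarrow\ S^-(f;I)\le t(I).\end{aligned}\tag{3}$$
The first line is immediate. The second follows from (1) and the first, applied to $f^a$ and $k-\tau(k)$.

### 2.2. Problem description

A plant is a pair $\Pi=(\hat d,\hat n)$ of coprime real polynomials of maximum degree $l\ge1$, without zeros on the unit circle. For a polynomial $\hat b$ of degree less than $l$, the problem is
$$\mathcal P(b):\qquad\min_{y,x\in l_1}\ \|y\|_1+\|x\|_1\quad\text{s.t.}\quad\hat d\hat y+\hat n\hat x=\hat b .$$

**Definition 1.** The plant is *totally positive* if
$$\hat d(z)=\prod_{i=1}^l(1-a_iz),\qquad\hat n(z)=\gamma z^h\prod_{i=1}^m(1+c_iz),$$
where $\gamma>0$, $h,m\ge0$, $h+m\le l$, and all $a_i,c_i$ are positive and different from $1$.

In the usual variable $1/z$, the poles are $a_i$ and the zeros are $-c_i$. We regard the set $\mathcal T_l$ of these plants as a subset of the coefficient space $\mathbb R^{2l+1}$. Its members with $m=l$ and simple zeros form an open subset of $\mathbb R^{2l+1}$ that is dense in $\mathcal T_l$. From now on all plants are totally positive.

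For $\mu,\kappa>0$ put $\Pi_{\mu,\kappa}=(\hat d(\mu z),\kappa\hat n(\mu z))$ and $\kappa\Pi=\Pi_{1,\kappa}$. We always exclude the finitely many $\mu$ that place a zero on the unit circle.

### 2.3. Regular plants

A *null pair* is a non-zero finitely supported solution of $d*y+n*x=0$ on $\mathbb Z$. By coprimeness it has the form $(n*w,-d*w)$ with $w$ finitely supported. A *circuit* is a null pair of minimal support.

**Definition 2.** The plant is *regular* if no circuit satisfies $\sum_k(\pm y_k\pm x_k)=0$, for any choice of the individual signs.

**Proposition 1.** *For all but countably many $\mu$, the plant $\Pi_{\mu,\kappa}$ is regular for all but countably many $\kappa$. The non-regular plants form a meagre subset of $\mathcal T_l$ of measure zero.*

**Proof.** A circuit is determined up to a scalar by its support, so there are countably many up to scaling. The map $(y_k,x_k)\mapsto(\kappa\mu^ky_k,\mu^kx_k)$ takes the null pairs of $\Pi$ onto those of $\Pi_{\mu,\kappa}$ and preserves supports. Each circuit and choice of signs therefore gives one equation $\kappa Y(\mu)+X(\mu)=0$, with $Y$ a non-zero Laurent polynomial. Excluding the zeros of all these $Y$ proves the first assertion.

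For a fixed support and fixed signs, the offending plants form a semialgebraic set. By the first assertion it has empty interior, so it is nowhere dense and null. ∎

## 3. Duality

### 3.1. The dual problem and the state

For a sequence $\alpha$ put
$$u_k=\sum_{i=0}^ld_i\alpha_{k+i},\qquad v_k=\sum_{i=0}^ln_i\alpha_{k+i}.$$
These are the dual signals $y^*,x^*$ of [9]. The signals belonging to $\alpha'$ are written $u',v'$. Call $\alpha$ *feasible* if $|u_k|\le1$ and $|v_k|\le1$ for all $k\ge0$.

There is a Bézout identity $\hat e_1\hat d+\hat e_2\hat n=1$ with polynomials of degree less than $l$ that depend continuously on the plant. It recovers $\alpha$ from $u$ and $v$. Hence feasible sequences are bounded, locally uniformly in the plant.

The dual problem maximises $\sum_{k<l}b_k\alpha_k$ over feasible $\alpha$. By minimum-norm duality [5,9], both optima are attained and equal. Feasible primal and dual solutions are both optimal if and only if they are *aligned*:
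$$u_ky_k=|y_k|,\qquad v_kx_k=|x_k|\qquad(k\ge0).$$

A *trajectory* is a pair on $\mathbb N$ with $(d*y+n*x)_k=0$ for $k\ge l$. Its *state* at time $k$, and the pairing of that state with $\alpha$, are
$$b^{(k)}_i=\sum_{j=0}^i(d_{i-j}y_{k+j}+n_{i-j}x_{k+j})\quad(0\le i<l),\qquad E_k(\alpha)=\sum_{i<l}b_i^{(k)}\alpha_{k+i}.$$
The tail from time $k$ satisfies the constraint of $\mathcal P(b^{(k)})$, and direct substitution gives
$$E_k(\alpha)-E_{k+1}(\alpha)=u_ky_k+v_kx_k. \tag{4}$$
Since $d_l\ne0$, a trajectory extends backwards to a solution of $d*y+n*x=0$ on $\mathbb Z$. Then $w=e_2*y-e_1*x$ satisfies
$$y=n*w,\qquad x=-d*w. \tag{5}$$

**Proposition 2.** *Let $(y,x)$ and $\alpha$ be optimal.*

(a) *If $(y,x)$ does not vanish identically after time $K$, then $w$ has no $l$ consecutive zeros in $[0,K]$.*

(b) *If $\alpha'$ is feasible from time $k$ on and agrees with $\alpha$ on $[k,k+l-1]$, then $\alpha'$ is aligned with $(y,x)$ from time $k$ on.*

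**Proof.** The tails from time $k$ are aligned, hence optimal for $\mathcal P(b^{(k)})$ and its dual. If $w_{k-l}=\dots=w_{k-1}=0$, then $b^{(k)}=0$ by (5), so the optimal tail is zero. This proves (a). In (b), $E_k(\alpha')=E_k(\alpha)$, so the tail of $\alpha'$ is also dual optimal. ∎

### 3.2. Active constraints

The *index sets* of a feasible $\alpha$ are
$$s=\{k:|u_k|<1\},\qquad t=\{k:|v_k|=1\}.$$
Any two sets $(s,t)$ are said to *carry* $(y,x)$ if $y=0$ on $s$ and $x=0$ outside $t$. The index sets of $\alpha$ carry every pair aligned with $\alpha$.

**Proposition 3.** *For a regular plant, the index sets of a feasible sequence carry no null pair. For any plant, if $(s,t)$ carries no null pair, then $t(I)\le s(I)+l$ for every interval $I$.*

**Proof.** Sets that carry a null pair carry a circuit. A circuit satisfies $\sum(u_ky_k+v_kx_k)=0$. If the index sets carry it, this contradicts regularity.

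For the second assertion, let $w$ be supported in $I$ with its last $l$ points removed. Requiring $(s,t)$ to carry the pair (5) imposes $s(I)+|I|-t(I)$ linear conditions on $|I|-l$ unknowns. Only $w=0$ satisfies them. ∎

## 4. Sign patterns and induced dynamics

### 4.1. Counting sign changes

Given $w$, put $f=d*w$ and $g=n*w$. Define intermediate signals by $w^l=w$ and
$$w^{j-1}_k=w^j_k-a_jw^j_{k-1}\quad(1\le j\le l),\qquad w_k^{l+j}=w_k^{l+j-1}+c_jw_{k-1}^{l+j-1}\quad(1\le j\le m).$$
Thus $f=w^0$ and $g_k=\gamma w^{l+m}_{k-h}$.

**Proposition 4.**

(a) *$S^-(g;I)\le S^-(f;I)+C$.*

(b) *If $w$ has no $l$ consecutive zeros in $I$, then $S^+(g;I)\le S^-(f;I)+C$.*

(c) *Let $w\ne0$ be finitely supported, with no $l$ consecutive zeros between non-zero terms. Then $S^+(g)+l\le S^-(f)$, where each count runs from the first to the last non-zero term.*

(d) *Let $h=0$, $w_k=0$ for $k<0$, and $w_0\ne0$, and suppose $w$ has no $l$ consecutive zeros in $[0,K]$. If $w^0_K,\dots,w_K^{l+m}$ are non-zero and have $\Phi$ sign changes, then $S^+(g;[0,K])+\Phi\le S^-(f;[0,K])$.*

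The proof is given in Appendix A. By reversal of time, (a) and (b) also hold with $(\alpha,u,v)$ in place of $(w,f,g)$.

### 4.2. The rotation number

For feasible $\alpha$, let $\bar v_k=v_k$ if $|v_k|=1$ and $\bar v_k=0$ otherwise. Let $A_K$ be the maximum of $S^-(\bar v;[0,K-1])$ over feasible $\alpha$. The sequence $A_K+1$ is subadditive.

**Definition 3.** The *rotation number* of the plant is
$$\rho=\rho(\Pi)=\lim_{K\to\infty}\frac{A_K}{K}=\inf_K\frac{A_K+1}{K}\in[0,1].$$

**Proposition 5.** *Let $(y,x)$ be an optimal solution of infinite length. On every interval $I\subset\mathbb N$, both $S^-(x;I)$ and $S^+(y;I)$ are within $C$ of $\rho|I|$.*

**Proof.** Let $\alpha$ be dual optimal. Propositions 2(a) and 4(b), together with alignment, give
$$S^+(y;I)\le S^-(x;I)+C\le A_{|I|}+C.$$

For the reverse bound, choose $\alpha'$ that is feasible from the left end of $I$ and attains $A_{|I|}$ on $I$. Split $I$ into consecutive parts $I_1,I_2$, where $I_2$ begins with the first run of $l$ zeros of $\alpha-\alpha'$ in $I$. If there is no such run, $I_2$ is empty.

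We have $\bar v'_k(v'_k-v_k)\ge0$ and $(u_k-u'_k)y_k\ge0$. By (2) and Proposition 4(b),
$$S^-(\bar v';I_1)\le S^+(v'-v;I_1)\le S^-(u'-u;I_1)+C\le S^+(y;I_1)+C.$$
On $I_2$, Proposition 2(b) shows that $\alpha'$ is aligned with $(y,x)$. By Proposition 4(a),
$$S^-(\bar v';I_2)\le S^-(u';I_2)+C\le S^+(y;I_2)+C.$$
Thus both counts in the statement are within $C$ of $A_{|I|}$.

Adding the counts for $x$ over $j$ adjacent intervals gives $A_{jK}\ge j(A_K-C)$. Hence $\rho K-1\le A_K\le\rho K+C$. ∎

### 4.3. Comparison with translates

**Definition 4.** The pair $(s,t)$ is a *pattern* for $\alpha$ on $I$, with levels $U,V>0$, if $|u|\le U$ and $|v|\le V$ on $I$, and if $s,t$ have counting functions $\sigma,\tau$ such that
$$u_k=(-1)^{\sigma(k)}U\quad(k\in I\setminus s),\qquad v_k=(-1)^{\tau(k)}V\quad(k\in I\cap t).$$

Equivalently, $v$ attains $\pm V$ alternately on $t$, and $u^a$ attains $\pm U$ alternately outside $s$.

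**Proposition 6.** *Let $p\ge1$, $0\le q\le p$ and $I=[k_0,k_1]$. Let $(s,t)$ be a pattern for $\alpha$ on $[k_0,k_1+p]$, and put $\alpha'_k=(-1)^q\alpha_{k+p}$. If $\alpha-\alpha'$ has no $l$ consecutive zeros in $I$, then*
$$S^-(s_{p,q};I)+S^-(t_{p,q};I)\le s(I)-t(I)+C_p .$$

**Proof.** The functions $\sigma'(k)=\sigma(k+p)-q$ and $\tau'(k)=\tau(k+p)-q$ define a pattern for $\alpha'$ on $I$. The difference $\tau'-\tau=t_{p,q}$ has modulus at most $p$ and changes by at most one at each step. Let $N$ be its number of sign changes on $I$. If $N\ge1$, choose $N+1$ times at which it takes the values $1$ and $-1$ alternately.

Build a counting function $\varphi$ that follows $\tau$ or $\tau'$, up to an additive constant. At a chosen time with $\tau'-\tau=-1$, switch from $\tau$ to $\tau'$. At a chosen time with $\tau'-\tau=1$, switch back. Start with $\tau$ or $\tau'+1$, as the first switch requires. Matching the values at a switch raises the additive constant by one. If $N=0$, take $\varphi=\tau$.

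The additive constant is even while $\varphi$ follows $\tau$, and odd while it follows $\tau'$. Therefore $(-1)^{\varphi(k)}(v_k-v'_k)\ge0$ whenever $\varphi$ increases. It increases at least $t(I)+N-2p$ times on $I$. By (3),
$$S^+(v-v';I)\ge t(I)+S^-(t_{p,q};I)-2p-1.$$

Repeat the construction with $\sigma$ and $\sigma'$, now switching to $\sigma'$ where $\sigma'-\sigma=1$ and back where $\sigma'-\sigma=-1$. Each switch lowers the additive constant by one, and $(-1)^{\varphi(k)}(u_k-u'_k)\ge0$ whenever $\varphi$ does not increase. By (3),
$$S^-(u-u';I)\le s(I)-S^-(s_{p,q};I)+2p.$$
Proposition 4(b), applied to $\alpha-\alpha'$, completes the proof. ∎

**Proposition 7.** *Let the plant be regular, let $(y,x)$ and $\alpha$ be optimal, and suppose $(y,x)$ does not vanish identically after time $K$. Let $s,t$ be the index sets of $\alpha$. For $p\ge1$ and $0\le q\le p$, the sequences $s_{p,q}$ and $t_{p,q}$ have at most $C_p$ sign changes on $[0,K]$.*

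**Proof.** For $I\subset[0,K]$, Propositions 2(a), 3 and 4(b) give
$$\begin{aligned}s(I)&\le\#\{k\in I:y_k=0\}\le S^+(y;I)+1\le S^-(x;I)+C\\&\le\#\{k\in I:x_k\ne0\}+C\le t(I)+C\le s(I)+C+l.\end{aligned}\tag{6}$$
All the counts in this chain therefore differ by at most $C$.

Take $I=[0,K]$. Call two successive points of $t$ *bad* if $v$ has the same sign at both. There are at most $t(I)-S^-(x;I)$ such pairs. Call two successive points $k<k'$ outside $s$ *bad* if $u_{k'}\ne(-1)^{k'-k-1}u_k$. The $k'-k-1$ zeros of $y$ between them then allow $k'-k$ sign changes rather than $k'-k-1$. So there are at most $S^+(y;I)+1-s(I)$ such pairs.

Cut $[0,K]$ just before the later point of each bad pair. By (6) this produces at most $C$ pieces. On each piece, $(s,t)$ is a pattern with levels $U=V=1$.

Put $\alpha'_k=(-1)^q\alpha_{k+p}$. Let $k_*$ be the first time in $[0,K]$ at which a run of $l$ zeros of $\alpha-\alpha'$ begins, or $K+1$ if there is none. Before $k_*$, apply Proposition 6 to each piece with its last $p$ points removed. With (6), this bounds the sign changes on $[0,k_*-1]$ by $C_p$.

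On $J=[k_*,K]$, both $\alpha$ and $\alpha'$ are aligned with $(y,x)$. The index sets of $\alpha'$ are $s'=s-p$ and $t'=t-p$. On $J$, therefore, $y$ vanishes on $s\cup s'$ and $x$ is supported in $t\cap t'$. Also $|s'(J)-s(J)|\le p$ and $|t'(J)-t(J)|\le p$. By (6), the symmetric differences $s\triangle s'$ and $t\triangle t'$ have at most $C_p$ points in $J$. Only at these points can $s_{p,q}$ and $t_{p,q}$ change value. ∎

## 5. Primal optimal solutions and the rotation number

Suppose $s,t$ are $p$-periodic, each with $q$ points per period. Consider the $p$ polynomials
$$z^i\hat d(z)\quad(0\le i<p,\ i\notin s),\qquad z^i\hat n(z)\quad(0\le i<p,\ i\in t).$$
Write each as $\sum_{j<p}z^jM_j(z^p)$, and use the $M_j$ as a column of a $p\times p$ polynomial matrix $M(\zeta)$. Then $M(1)$ is the selection of circulant columns used in [9].

A non-zero polynomial vector in the kernel of $M$ gives a null pair carried by $(s,t)$. So $\det M\not\equiv0$ if $(s,t)$ carries no null pair. A column belonging to $i$ has degree at most $\lfloor(i+l)/p\rfloor$, and these numbers sum to $l$ over $0\le i<p$. Hence $\deg\det M\le2l$.

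**Theorem 8.** *Let $\Pi\in\mathcal T_l$.*

(a) *If $\rho=q/p$ with integers $p\ge1$ and $q$, then every $\mathcal P(b)$ has an optimal solution for which $Q(z^p)\hat y(z)$ and $Q(z^p)\hat x(z)$ are polynomials, where $Q\neq0$ is a polynomial of degree at most $2l$. If $\Pi$ is regular, every optimal solution has this form, and the supports of $y$ and $x$ are eventually $p$-periodic.*

(b) *If $\Pi$ is regular and $(y,x)$ is an optimal solution of infinite length, then $\#\{k\in I:x_k\ne0\}$ and $\#\{k\in I:y_k=0\}$ are within $C$ of $\rho|I|$ for every interval $I\subset\mathbb N$. If in addition $\rho$ is irrational, neither $\hat y$ nor $\hat x$ is rational.*

**Proof.** (a) By Proposition 1, choose regular plants $\Pi_j=\Pi_{\mu_j,\kappa_j}\to\Pi$. For each, choose optimal primal and dual solutions with initial state $b$. If $\Pi$ is regular, use a constant sequence and any prescribed optimal solution.

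An optimal pair for $\Pi$ violates the constraint for $\Pi_j$ by a residual tending to zero in $l_1$. The Bézout identity removes this residual at a cost tending to zero. Hence the upper limit of the optimal costs for $\Pi_j$ is at most the optimal cost for $\Pi$. Pass to a subsequence along which the primal solutions and the dual index sets converge termwise, to $(y,x)$ and $(s,t)$. By Fatou's lemma, $(y,x)$ is optimal for $\Pi$.

If $(y,x)$ has finite length, take $Q=1$. Otherwise, for each $K$, Proposition 7 applies to $\Pi_j$ for all large $j$. Its bound depends on neither $j$ nor $K$. Thus $s_{p,q}$ and $t_{p,q}$ have finitely many sign changes on $\mathbb N$.

The sets $(s,t)$ carry $(y,x)$. They carry no null pair, because the null pairs of $\Pi$ and $\Pi_j$ have the same supports. By Proposition 3,
$$S^-(x;I)\le t(I)\le s(I)+l\le S^+(y;I)+l+1.$$
Proposition 5 now shows that $s(I)$ and $t(I)$ are within $C$ of $q|I|/p$. Consequently $s_{p,q}$ and $t_{p,q}$ have bounded partial sums. An integer sequence with bounded partial sums and finitely many sign changes is eventually zero. So, from some time on, $s$ and $t$ are $p$-periodic with $q$ points per period.

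Split the tail of $(y,x)$ into residue classes modulo $p$. The constraint becomes a system for $p$ power series in $\zeta=z^p$, with matrix $M(\zeta)$ and a polynomial right-hand side. Cramer's rule gives the result with $Q=\det M$. For regular $\Pi$, (6) shows that the support of $x$ and the zero set of $y$ differ from $t$ and $s$ in finitely many points.

(b) The estimates follow from (6) and Proposition 5. By the Skolem–Mahler–Lech theorem [10], the set of zero coefficients of a rational power series is eventually periodic. Its density is therefore rational. ∎

For a regular plant, the solutions that Hill constructs from invariant bases with positive eigenvalue [9, Theorem 6] therefore have only finitely many possible supports when $\rho$ is rational. There are no such solutions when $\rho$ is irrational.

### 5.1. Periodic dual sequences

A set $t\subset\mathbb Z$ is *$r$-balanced* if $\big|t(I)-r|I|\big|<1$ for every interval $I$. The next definition is a discrete counterpart of the Euler splines.

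**Definition 5.** An *Euler sequence* of frequency $r$ and amplitude $V$ is a sequence $\alpha$ that has a pattern $(s,t)$ on $\mathbb Z$, with levels $1$ and $V$, in which $s$ and $t$ are $r$-balanced.

**Proposition 9.** *Let $r=q/p\in(0,1)$, with $p$ and $q$ even. There are infinitely many $p$-periodic Euler sequences of frequency $r$.*

**Proof.** Identify $p$-periodic sequences with $\mathbb R^p$. It suffices to find an Euler sequence in the kernel of every linear functional $L$. Since $\hat d$ and $\hat n$ have no zeros on the unit circle, $\alpha\ne0$ implies $u\ne0$ and $v\ne0$.

First suppose $l\ge p$. The trigonometric polynomials of period $p$ and degree less than $q/2$ form a Chebyshev space of dimension $q-1$. The best uniform approximation $B_q(v)$ to $v$ from this space, on $\{0,\dots,p-1\}$, is unique and is a continuous odd function of $v$. It vanishes exactly when $v$ attains $\pm\|v\|_\infty$ alternately at $q$ points [3].

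By the Borsuk–Ulam theorem, the odd map
$$\alpha\mapsto\big(B_q(v),\,B_{p-q}(u^a),\,L(\alpha)\big)\in\mathbb R^{p-1}$$
has a zero on the unit sphere of $\mathbb R^p$. For this $\alpha$, the signal $v$ has at least $q$ sign changes per period, and by (3) $u$ has at most $q$. By Proposition 4(a), both have exactly $q$.

It follows that the extreme points of $v$ fall into exactly $q$ maximal groups of constant sign per period. Those of $u^a$ fall into exactly $p-q$, since more would leave $u$ with fewer than $q$ sign changes. Let $t$ consist of the first point of each group for $v$, and let the complement of $s$ consist of the first point of each group for $u^a$. Then $(s,t)$ is a pattern.

Fix $p'\ge1$ and $0\le q'\le p'$. If $\alpha_k-(-1)^{q'}\alpha_{k+p'}$ vanishes identically, then $s$ and $t$ are $p'$-periodic, so $s_{p',q'}$ and $t_{p',q'}$ are constant. Otherwise that difference has no $l$ consecutive zeros. Proposition 6 then bounds the sign changes of $s_{p',q'}$ and $t_{p',q'}$ uniformly over all intervals, and being periodic they have none.

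As $q'$ is arbitrary, each of $s(I)$ and $t(I)$ takes at most two consecutive values on intervals of length $p'$. Their mean is $rp'$, so both sets are $r$-balanced. Dividing $\alpha$ by $\|u\|_\infty$ gives an Euler sequence.

For general $l$, apply this argument to the plant $((1-\varepsilon z)^p\hat d,\hat n)$. Let $\varepsilon\to0$ along a sequence for which the pattern and its signs are fixed and the unit vectors $\alpha$ converge. The normalised limit is the required Euler sequence. ∎

**Proposition 10.**

(a) *Suppose there is an Euler sequence of frequency $r$ and amplitude $V$. If $V\ge1$ then $\rho\ge r$, and if $V<1$ then $\rho\le r$.*

(b) *Suppose $|u|\le1$, and $v$ alternates in sign with $|v|\ge1$ along a set of density $r_0$. Then $\rho\ge r_0$.*

**Proof.** Let $\alpha'$ be the Euler sequence. If $V\ge1$, then $\alpha'/V$ is feasible, so $\rho\ge r$.

Suppose $V<1$. Let $\alpha$ be any sequence with $|u|\le1$ for which $v$ alternates, with $|v|\ge1$, at $N$ points of $I$. By Proposition 4(a) and (3),
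$$N-1\le S^-(v'-v;I)\le S^-(u'-u;I)+C\le r|I|+C.$$
This proves $\rho\le r$.

In the setting of (b), the same inequality shows that an Euler sequence of frequency $r<r_0$ has amplitude at least $1$. By Proposition 9 and (a), $\rho\ge r$ for every rational $r\in(0,r_0)$. ∎

### 5.2. Dependence on the plant

**Proposition 11.** *For each $\kappa>1$, the plant $\Pi$ has a neighbourhood in $\mathcal T_l$ such that any $\Pi',\Pi''$ in it satisfy*
$$\rho(\Pi')\le r\le\rho(\kappa\Pi'')$$
*for some rational $r$. In particular, $\rho(\kappa\Pi)$ is non-decreasing in $\kappa$ and takes no irrational value twice.*

**Proof.** Choose $\varepsilon>0$ with $\kappa(1-\varepsilon)\ge1+\varepsilon$. Feasible sequences for plants near $\Pi$ have a common bound. Choose a finite grid $G$ and the neighbourhood so that rounding such a sequence to $G$, and changing the plant within the neighbourhood, alters $u$ and $v$ by at most $\varepsilon$.

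Form a directed graph with vertices $(\alpha_k,\dots,\alpha_{k+l-1},\eta)\in G^l\times\{\pm1\}$. An edge drops $\alpha_k$ and appends $\alpha_{k+l}\in G$, subject to $|u_k|\le1+\varepsilon$, where $u_k$ and $v_k$ are computed for $\Pi''$. An unmarked edge keeps $\eta$. A marked edge requires $\eta v_k\ge1-\varepsilon$ and reverses $\eta$.

Let $r$ be the largest proportion of marked edges on a simple cycle; it is rational. By decomposition into cycles, a path of length $K$ has at most $rK+2|G|^l$ marked edges. Feasible sequences for $\Pi'$ give paths, so $\rho(\Pi')\le r$. The best cycle gives a periodic sequence which, divided by $1+\varepsilon$, satisfies Proposition 10(b) for $\kappa\Pi''$ with $r_0=r$. ∎

**Proposition 12.** *If $m\ge1$ and $0<r<1$, then a pair of $r$-balanced sets carries no null pair.*

**Proof.** Suppose it carries $(y,x)=(n*w,-d*w)$. By discarding everything after the first internal run of $l$ zeros, we may assume that $w$ has no such run. If $w$ spans $N$ points, then $y$ spans $N+m$ and $x$ spans $N+l$. Balance and Proposition 4(c) give
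$$r(N+m)-1+l<S^+(y)+l\le S^-(x)<r(N+l).$$
Thus $l(1-r)+mr<1$, which is impossible. ∎

**Theorem 13.**

(a) *Let $\Pi\in\mathcal T_l$ have $m\ge1$. For all but countably many $\mu$, the function $\kappa\mapsto\rho(\Pi_{\mu,\kappa})$ is continuous and non-decreasing. It takes each rational value in $(0,1)$ on an interval of positive length, and each irrational value in $(0,1)$ exactly once.*

(b) *The rotation number is rational and locally constant on an open dense subset of $\mathcal T_l$.*

**Proof.** (a) For each periodic pair of $r$-balanced sets with $0<r<1$, Proposition 12 gives $\det M\not\equiv0$. The corresponding matrix for $\Pi_{\mu,1}$ is $M(\mu^p\zeta)$, up to scaling of rows and columns. Exclude the countably many $\mu$ for which one of the determinants $\det M(\mu^p)$ vanishes, and replace $\Pi$ by $\Pi_{\mu,1}$.

For $p$-periodic $\alpha$, the vector $M(1)^{\mathsf T}\alpha$ lists the $u_i$ with $i\notin s$ and the $v_i$ with $i\in t$. As $M(1)$ is invertible, a $p$-periodic Euler sequence is determined by its pattern, its signs and its amplitude. There are finitely many patterns and signs of period $p$. By Proposition 9, two amplitudes $V<V'$ therefore occur for each rational frequency $r\in(0,1)$. Proposition 10(a) gives
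$$\rho(\kappa\Pi)=r\qquad\text{for }1/V'\le\kappa<1/V.$$
A monotone function whose range is dense in $[0,1]$ is continuous. The remaining assertions follow from Proposition 11.

(b) For $\mu$ as in (a), every interval of gains contains a subinterval on which $\rho$ is constant and rational. Hence, for a dense set of $\Pi$, there is $\kappa>1$ such that $\rho(\kappa^{-1}\Pi)=\rho(\kappa\Pi)$ is rational. Proposition 11, applied at $\kappa^{-1}\Pi$ and at $\Pi$, gives
$$\rho(\kappa^{-1}\Pi)\le\rho(\Pi')\le\rho(\kappa\Pi)$$
for all $\Pi'$ near $\Pi$. ∎

Proposition 1 and Theorems 8 and 13 together give the following.

**Corollary 14.** *For every $l$ there is an open dense subset of $\mathcal T_l$ on which every $\mathcal P(b)$ has a rational optimal solution. After a meagre null set is removed from it, all optimal solutions of all $\mathcal P(b)$ are rational.*

### 5.3. Irrational rotation numbers

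Theorem 8(b) leaves open the possibility that every initial state has an optimal solution of finite length. A condition on the poles and zeros excludes this.

**Theorem 15.** *Let $\Pi\in\mathcal T_l$ be regular, and suppose that at least six of the $a_i$ and at least six of the $c_i$ are less than $1$. The following are equivalent:*

1. *$\rho$ is rational;*
2. *every optimal solution of every $\mathcal P(b)$ is rational;*
3. *every $\mathcal P(b)$ has a rational optimal solution.*

The proof is given in Appendix B. To see that both cases occur, start from any plant with six such $a_i$ and six such $c_i$. Choose $\mu$ near $1$ outside the exceptional sets of Proposition 1 and Theorem 13. Then all but countably many gains give regular plants, and uncountably many of these have irrational rotation number.

### 5.4. Example

Every non-zero sequence $\alpha_k=\operatorname{Re}(\eta\,\mathrm i^k)$ is a multiple of an Euler sequence of frequency $1/2$. Write $\hat n(\mathrm i)/\hat d(\mathrm i)=P_1+\mathrm iP_2$. The choices $\eta\hat d(\mathrm i)=1+\mathrm i$ and $\eta\hat n(\mathrm i)=1+\mathrm i$ give the amplitudes $|P_1|+|P_2|$ and $(P_1^2+P_2^2)/(|P_1|+|P_2|)$. By Proposition 10, a totally positive plant of any order has $\rho=1/2$ whenever
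$$|P_1|+|P_2|\ge1\qquad\text{and}\qquad P_1^2+P_2^2<|P_1|+|P_2|.$$

For $\hat d=(1-z/2)^3$ and $\hat n=\kappa(1+z/2)^3$ we have $P_1+\mathrm iP_2=\kappa(-117+44\mathrm i)/125$. So for $125/161\le\kappa<161/125$, every initial state has a rational optimal solution whose denominator is a polynomial in $z^2$.

For instance, take $\kappa=1$ and $\hat b=2+4z-z^2/2$. The pair
$$\hat y=\frac{z}{1+z^2/4},\qquad\hat x=\frac{2}{1+z^2/4}$$
is feasible. The $4$-periodic sequence $\alpha=\frac8{13}(1,1,-1,-1,\dots)$ has
$$u=\left(-\tfrac9{13},1,\tfrac9{13},-1,\dots\right),\qquad v=\left(1,-\tfrac9{13},-1,\tfrac9{13},\dots\right).$$
It is feasible and aligned with $(y,x)$, and both objective values equal $4$.

## 6. Conclusions

For a totally positive plant, one number governs the oscillation of all optimal solutions of infinite length. When it is rational, as it is on an open dense set, every initial state has an optimal solution generated eventually by a linear recurrence. Under the hypotheses of Theorem 15 this criterion is exact.

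We have not shown that the plants with irrational rotation number have measure zero, and we do not claim that the number six in Theorem 15 is least possible. The arguments rely on total positivity and do not cover plants with complex poles or zeros.

## Appendix A. Proof of Proposition 4

For a finite sequence $F$, define $Z_j(F)$ as follows. Delete leading and trailing zeros, shorten every run of zeros to at most $j$ terms, and take $S^+$. Put $Z_j(0)=0$. Then $Z_0=S^-\le Z_j$. Two successive non-zero terms separated by $\nu$ zeros contribute the largest integer not exceeding $\min(\nu,j)+1$ that is odd if their signs differ and even otherwise.

*Difference stages.* Let $F$ be given on $[k_0-1,k_1]$, and let $G_k=F_k-aF_{k-1}$ on $[k_0,k_1]$, with $a>0$. If $F\ne0$ and $e$ of its two end terms vanish, we claim that
$$Z_j(G)\ge Z_{j+1}(F)-1+e. \tag{A.1}$$
With $e=0$ the inequality also holds trivially for $F=0$.

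Call successive non-zero terms $F_i,F_{i'}$ a *gap* if they are not adjacent or have opposite signs. Only gaps contribute to $Z_{j+1}(F)$. At a gap, $G_{i+1}$ has the sign of $-F_i$, $G_{i'}$ has the sign of $F_{i'}$, and $G$ vanishes strictly between these two positions. So $G$ on $[i+1,i']$ contributes to $Z_j(G)$ exactly one less than the gap contributes to $Z_{j+1}(F)$.

Between one gap and the next, $G$ has a further sign change. It has another between each vanishing end of $F$ and the nearest gap. Summing proves (A.1) when there is a gap. If there is none, only $e=2$ needs checking, and then $G$ takes both signs.

*Averaging stages.* Let $G_k=F_k+cF_{k-1}$ with $c>0$. Inserting $G_k$ between $F_{k-1}$ and $F_k$ creates no sign change, so $S^-(G)\le S^-(F)$. Also $G^a_k=F^a_k-cF^a_{k-1}$. By (1) and (A.1) with $j=0$,
$$S^+(G)\le S^+(F). \tag{A.2}$$
This holds with $F$ on $[k_0-1,k_1]$ and $G$ on $[k_0,k_1]$. Using $e\ge1$, it holds with both counts on $[0,K]$ if $F_{-1}=0$. Using $e=2$, it holds for finitely supported sequences counted from their first to their last non-zero terms.

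*The four assertions.* Let $I'$ be $I$ extended by $l$ points to the left. Repeated use of (A.1) gives $S^-(f;I)\ge Z_l(w;I')-l$. Since $S^-(g;I)\le S^-(w;I')$, this proves (a). Under the hypothesis of (b),
$$S^+(g;I)\le S^+(w;I')\le Z_l(w;I')+3l,$$
which proves (b).

In (c), every stage has $e=2$. Hence $S^-(f)\ge Z_l(w)+l=S^+(w)+l\ge S^+(g)+l$.

In (d), with all counts on $[0,K]$,
$$Z_0(w^0)\ge Z_1(w^1)\ge\dots\ge Z_l(w^l)=S^+(w^l)\ge\dots\ge S^+(w^{l+m}).$$
All these sequences have first term $w_0$. The parity of the count for $w^j$ is therefore determined by the sign of $w_K^j$, so at least $\Phi$ of the inequalities are strict. ∎

## Appendix B. Proof of Theorem 15

Theorem 8 gives $1\Rightarrow2$, and $2\Rightarrow3$ because optimal solutions exist. Suppose $\rho$ is irrational. By Theorem 8(b), it suffices to find a state with no optimal solution of finite length.

*Step 1: an Euler sequence of frequency $\rho$ and amplitude $1$.* Take periodic Euler sequences with frequencies $r_j\uparrow\rho$ and amplitudes $V_j$. Proposition 10(a) gives $V_j\ge1$. If $V_j\ge V>1$ infinitely often, it also gives $\rho(V^{-1}\Pi)\ge\rho$, contradicting Proposition 11. So $V_j\to1$.

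A termwise limit along a subsequence gives $\alpha$ with a pattern $(s,t)$, counting functions $\sigma,\tau$, and levels $U=V=1$. The balance inequalities remain strict because $\rho$ is irrational.

*Step 2: a sinusoid with the same signs.* Put $\theta=\pi\rho$. By balance, each of $\sigma(k)-\rho k$ and $\tau(k)-\rho k$ ranges in a real interval of length $1$. Compare times $k-1$ and $k$. For $k\notin s$, the numbers $\theta k-\pi\sigma(k)$ lie in an interval of length $\pi-\theta$. For $k\in t$, the numbers $\theta k-\pi\tau(k)$ lie in an interval of length $\theta$.

Hence there are open arcs $J_s,J_t$, of lengths $\theta$ and $\pi-\theta$, such that for $\phi\in J_s$ and $\phi'\in J_t$,
$$\inf_{k\notin s}(-1)^{\sigma(k)}\cos(\theta k+\phi)>0,\qquad\inf_{k\in t}(-1)^{\tau(k)}\cos(\theta k+\phi')>0.$$

For $\lambda=Re^{\mathrm i\theta}$ with $R\ge1$, put
$$\Lambda(R)=\sum_{i=1}^l\arg\Big(1-\frac1{a_i\lambda}\Big)+\sum_{i=1}^m\Big[-\arg\Big(1+\frac1{c_i\lambda}\Big)\Big].$$
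Every summand lies in $(0,\pi)$ and tends to $0$ as $R\to\infty$. At $R=1$, a summand with $a_i<1$ exceeds $(\pi-\theta)/2$, and one with $c_i<1$ exceeds $\theta/2$. Thus $\Lambda(1)>3\pi$.

Modulo $2\pi$, the angle $\arg\hat d(\lambda)-\arg\hat n(\lambda)$ differs from $\Lambda(R)$ by a constant. The set $J_s-J_t$ is an open arc of length $\pi$. We can therefore choose $R\ge1$ so that $\Lambda(R)>2\pi$ and this angle lies in $J_s-J_t$. For a suitable complex $\eta$, the dual signals of $\beta_k=\operatorname{Re}(\eta\lambda^k)$ then satisfy, for $k\ge0$,
$$(-1)^{\sigma(k)}u^\beta_k\ge1\quad(k\notin s),\qquad(-1)^{\tau(k)}v^\beta_k\ge1\quad(k\in t). \tag{B.1}$$

*Step 3: these signs prevent a passage from zero to $\beta$.* We claim that no sequence $\delta$ vanishes for $k<l$, equals $\beta$ for large $k$, and satisfies
$$(-1)^{\sigma(k)}u^\delta_k\ge0\quad(k\notin s),\qquad(-1)^{\tau(k)}v^\delta_k\ge0\quad(k\in t). \tag{B.2}$$

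Suppose one does. Replacing everything before its last run of $l$ zeros by zero preserves (B.2). So we may assume that $\delta$ has a first non-zero term at some time $k_0$, and no later run of $l$ zeros.

Apply Proposition 4(d), with origin $k_0$ and $w=\delta$, to the plant with parameters $1/a_i$, $1/c_i$ and $h=0$. Its signals $f$ and $g$ are non-zero multiples of translates of $u^\delta$ and $v^\delta$. For large $K$, the values $w^j_K$ are positive multiples of $\cos(\theta K+\phi_j)$. The phases $\phi_j$ decrease in steps smaller than $\pi$, by a total of $\Lambda(R)>2\pi$. Since $\rho$ is irrational, $K$ can be chosen so that these values are non-zero and $\Phi\ge3$.

On the other hand, with $N=K-k_0+1$, (3) and balance give
$$S^-(f;[k_0,K])<\rho N+1,\qquad S^+(g;[k_0,K])>\rho N-2.$$
This contradicts Proposition 4(d).

*Step 4: long aligned trajectories.* Fix $K>l$. Put $\delta_k=0$ for $k<l$ and $\delta_k=\beta_k$ for $k\ge K$, leaving the other terms free. Then (B.2) holds automatically for $k<0$ and $k\ge K$. By Step 3, the inequalities (B.2) for $0\le k<K$ are inconsistent.

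Farkas' lemma gives multipliers $(y_k,x_k)_{0\le k<K}$, carried by $(s,t)$ and aligned with $\alpha$, for which $\sum_{k<K}(u^\delta_ky_k+v_k^\delta x_k)$ is negative and independent of the free terms. Independence means that $(d*y+n*x)_k=0$ for $l\le k<K$. Since $d_0=1$, the multipliers extend to a trajectory $\xi^K$.

By (4), the negative sum equals $-E_K(\beta)$. Using (4) again, with (B.1), we obtain
$$E_k(\beta)>\sum_{j=k}^{K-1}(|y_j|+|x_j|)\qquad(0\le k<K). \tag{B.3}$$

*Step 5: a limit of infinite length.* Let $\mathcal F$ be the space of finite-length trajectories carried by $(s,t)$. By Proposition 12, a member of $\mathcal F$ is determined by its initial state. So $\mathcal F$ is finite-dimensional, and all its members vanish from some time $k_1$ on.

Put $W=[0,k_1+l-1]$. For large $K$, subtract from $\xi^K$ a member of $\mathcal F$ so that the remainder is orthogonal to $\mathcal F$ on $W$. This changes no term from $k_1$ on. The number $E_{k_1}(\beta)$ is positive and depends linearly on the terms in $[k_1,k_1+l-1]$. The remainder is therefore non-zero on $W$. Scale it to have Euclidean norm $1$ there.

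By (B.3), the scaled remainders have uniformly bounded $l_1$-norms on $[0,K-1]$. A termwise limit $\xi$ along a subsequence is an $l_1$ trajectory carried by $(s,t)$. On $W$ it is non-zero and orthogonal to $\mathcal F$. Hence $\xi\notin\mathcal F$, so $\xi$ has infinite length. It is aligned with $\alpha$ from $k_1$ on. For every $k\ge k_1$, the tails of $\xi$ and $\alpha$ are thus optimal for $\mathcal P(b^{(k)})$ and its dual, where $b^{(k)}$ is the state of $\xi$.

*Step 6: exclusion of finite-length solutions.* Suppose each $\mathcal P(b^{(k)})$, $k\ge k_1$, has an optimal solution $\chi^k$ of finite length, regarded as starting at time $k$. Each $\chi^k$ is aligned with $\alpha$. Choose $k_2$ so that $\xi$ has a non-zero term after the end of $\chi^{k_1}$ and before $k_2$.

Follow $\xi$ on $[k_1,k_2-1]$, continue with $\chi^{k_2}$, and subtract $\chi^{k_1}$. The result is a null pair carried by the index sets of $\alpha$. As the plant is regular, this contradicts Proposition 3. Some $\mathcal P(b^{(k)})$ therefore has no optimal solution of finite length, and statement 3 fails. ∎
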